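# Universal Variables Move the Phase Transition of Random Quantified Formulas beyond the Boolean Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Random quantified XOR-formulas with $e\ge3$ existential variables per clause have the threshold $c_e$ of $e$-XOR-SAT, whatever the number $m$ of universal variables. We study how far this extends to a domain of fixed size $q$, when XOR is replaced by any connective that is bijective in each existential argument. With $n$ existential variables, the threshold stays at $c_e$ whenever $m=o(n)$. For large $q$ this is best possible: we construct a connective for which any linear $m$ makes the formulas false strictly before $c_e$. For every $q\ge3$ and $m/n\to\infty$, the same construction has its sharp threshold where the 2-core appears, at $0.818$ instead of $0.918$ when $e=3$. Nevertheless, below $c_e$ the universal variables can force only $o(n)$ violated clauses, and only $O(1)$ if the clauses are linear in the existential variables over a finite field.

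## 1. Introduction

Random XOR-formulas are among the few satisfiability problems whose phase transition has a simple explanation. For clauses of size $e\ge3$, the 2-core of the formula appears at a ratio $c_e^*$ of clauses to variables. Satisfiability is lost at a larger ratio $c_e$, when this core has more clauses than variables (Dubois & Mandler, 2002; Dietzfelbinger et al., 2010; Pittel & Sorkin, 2016).

Creignou, Daudé, and Egly (2007) added universal variables, following the model of Chen and Interian (2005). Their formulas $\forall X\exists Y\varphi(X,Y)$ have $m$ universal and $n$ existential variables, and each clause contains $a$ of the former and $e$ of the latter. Their Theorem 4.1 states that for $e\ge3$ the threshold is still $c_e$, with no condition on $m$. For ordinary clauses, by contrast, the threshold can depend on $m$ (Creignou, Daudé, Egly, & Rossignol, 2009).

Without quantifiers, the value $c_e$ is known not to be specific to the Boolean domain. It is the threshold for linear equations over every finite field (Ayre, Coja-Oghlan, Gao, & Müller, 2020), and the asymptotic rank does not depend on the field or on the distribution of the nonzero coefficients (Coja-Oghlan, Ergür, Gao, Hetterich, & Rolvien, 2020). It is also the threshold for several families of *uniquely extendible* constraints, in which any $e-1$ variables determine the last one (Connamacher & Molloy, 2012; Gao & Morrison, 2025). One may therefore hope to extend the quantified theorem to all such clauses. The results just quoted do not decide this. Their constraints are drawn independently of the positions of the variables, whereas $X$ is chosen with the whole formula in view.

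We find the limit of this extension. Fix $e\ge3$, $a$ and the domain size $q$, and let $c$ be the number of clauses divided by $n$. The following statements hold with probability tending to 1.

- For every connective that is bijective in each existential argument, the formula is true if $m\le\mu n$ and $c<c_e-C\mu$, where $C=C(e,q)$. Thus the threshold is $c_e$ when $m=o(n)$ (Section 3).
- For $q\ge q_0(e)$ and $a\ge e$, an explicit connective makes the formula false if $m\ge\mu n$ and $c>c_e-\kappa_0\mu^{a/(a-1)}$. Here $0<\mu\le1$ and $\kappa_0=\kappa_0(e,a,q)>0$. So the condition $m=o(n)$ cannot be relaxed, and no exponent larger than 1 in the previous statement works for all $a$. For every $q\ge3$, this connective has a sharp threshold at $c_e^*$ when $m/n\to\infty$ (Section 4).
- An approximate version of the theorem survives for every $m$. Below $c_e$, all but $o(n)$ clauses can be satisfied, even if every uniquely extendible constraint is chosen after the positions of the variables are known. For linear equations over $GF(q)$, all but a bounded number can be satisfied (Section 5).

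The positive results rest mainly on an entropy inequality valid for all distributions on assignments at once. The construction turns linear equalities into non-equalities, and satisfies these by limited independence.

## 2. Latin Formulas and the Core

### 2.1 Notation

Let $D$ be a set of size $q\ge2$, and let $e\ge3$. A function $f:D^a\times D^e\to D$ is a *Latin connective* if it is a bijection in each of its last $e$ arguments when all other arguments are fixed. A *clause* is an equation
$$f(x_{j_1},\dots,x_{j_a};\,y_{i_1},\dots,y_{i_e})=\varepsilon,\qquad \varepsilon\in D,$$
in distinct variables taken from $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_n\}$. The random formula is $\forall X\exists Y\varphi$, where $\varphi$ consists of $L=\lfloor cn\rfloor$ independent uniform clauses. When $q=2$ and $f$ is the parity function, this is the model of Creignou et al. (2007).

The *deficit* of a formula is the maximum over $X$ of the minimum over $Y$ of the number of violated clauses. It is zero exactly when the formula is true. We write *whp* for "with probability tending to 1". Logarithms are natural, and the letter $e$ always denotes the arity.

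The tuple $G_s=(G_{s1},\dots,G_{se})$ of existential indices of clause $s$ is called a *row*, and $G=(G_1,\dots,G_L)$ is the *skeleton*. A relation $R\subseteq D^e$ is *uniquely extendible* (UE) if any values of any $e-1$ coordinates extend to exactly one element of $R$. A *UE-system* on $G$ imposes an arbitrary UE relation on each row. Every assignment to $X$ turns $\varphi$ into such a system.

For a set $S$ of rows, $N(S)$ is the set of variables occurring in $S$. A nonempty $S$ is a *stopping set* if no variable occurs in exactly one of its rows. The *core* is the union of all stopping sets.

### 2.2 Properties of the Skeleton

Put $h(\lambda)=\lambda/\big(e(1-\exp(-\lambda))^{e-1}\big)$ and $c_e^*=\min_{\lambda>0}h(\lambda)$. For $c>c_e^*$, let $\lambda$ be the larger root of $h(\lambda)=c$. We use three known facts. For the first two, see Molloy (2005), Cain and Wormald (2006), and Achlioptas and Molloy (2015). For the third, see Pittel and Sorkin (2016) or Ayre et al. (2020).

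**(F1)** If $c<c_e^*$, whp the core is empty. If $c>c_e^*$, whp it has $(\lambda(1-\exp(-\lambda))/e+o(1))n$ rows and $(1-(1+\lambda)\exp(-\lambda)+o(1))n$ variables, of which $(\lambda^2\exp(-\lambda)/2+o(1))n$ have degree 2 in the core.

**(F2)** Given its set of row indices and its degrees, the core is a uniform filling of the positions of these rows, conditioned on no row repeating a variable. Whp the degrees are such that this condition has probability bounded away from 0.

**(F3)** The limiting numbers of rows and variables in (F1) agree at $c_e\in(c_e^*,1)$, and the former is larger for $c>c_e$. For $c<c_e$, whp the rows of $G$ are linearly independent over $GF(2)$.

**Lemma 2.1** *There is $\gamma=\gamma(e)>0$, and for each $c<c_e$ there is $\kappa>0$, such that whp every stopping set has more than $\gamma n$ rows and every set $S$ of rows satisfies $|N(S)|\ge(1+\kappa)|S|$.*

**Proof:** Let $w=\lfloor et/2\rfloor$. The probability that some $t$ rows contain at most $w$ variables is at most $\binom Lt\binom nw(w/n)^{et}\le(Bt/n)^{t/2}$, where $B=B(e)$. For small $\gamma$, the sum over $1\le t\le\gamma n$ is $o(1)$. This proves the first claim, and the second for $|S|\le\gamma n$ and $\kappa\le1/2$. It also gives $|N(S)|\ge\gamma n$ for all larger $S$.

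Fix $c'\in(c,c_e)$ and $\kappa<(c'-c)\gamma^e/2$. Suppose a larger $S$ has $|N(S)|<(1+\kappa)|S|$, and add $\lfloor(c'-c)n\rfloor$ random rows. Whp more than $\kappa n$ of them lie inside $N(S)$, which then contains more rows than variables. By (F3) at $c'$, such an $S$ exists with probability $o(1)$. ∎

We call a skeleton with these two properties *good*. Integrating the second property over level sets gives, for all nonnegative weights $\ell_s$ on rows and $\Delta_i$ on variables,
$$\sum_i\max_{s:\,i\in G_s}\ell_s\ge(1+\kappa)\sum_s\ell_s,\qquad\sum_s\min_{i\in G_s}\Delta_i\le\frac1{1+\kappa}\sum_i\Delta_i,\tag{1}$$
where an empty maximum is 0.

### 2.3 Two General Bounds

**Proposition 2.2** *For every Latin connective and every $m$, whp the formula is true if $c<c_e^*$, and has deficit $\Omega(n)$ if $c>c_e$.*

**Proof:** If the core is empty, the rows can be ordered so that each contains a variable absent from the earlier ones. Every UE-system is then solved row by row.

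If $c>c_e$, whp the core has $n'$ variables and $L'\ge n'+\Omega(n)$ rows. Fix $X$. At most $q^{n'}\sum_{j\le\eta n}\binom{L'}jq^j$ choices of the constants of the core clauses allow $\eta n$ violations or fewer. This is $o(q^{L'})$ for small $\eta$. ∎

## 3. The Case of Few Universal Variables

### 3.1 An Entropy Inequality

We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. For a distribution $\rho$ on $D^e$ with marginals $\rho_j$, put
$$\mathrm{TC}(\rho)=\sum_jH(\rho_j)-H(\rho)=\mathrm{KL}\big(\rho\,\|\otimes_j\rho_j\big).$$
We use Pinsker's inequality $\|\rho-\pi\|_1^2\le2\,\mathrm{KL}(\rho\|\pi)$ and the Donsker–Varadhan inequality
$$\mathbb E\,\phi(U,W)\le I(U;W)+\log\mathbb E\exp\phi(U',W),\tag{2}$$
where $U'$ is a copy of $U$ independent of $W$. The marginals of a distribution $\nu$ on $D^n$ are indicated by subscripts. The letter $J$ denotes a uniform row independent of everything else.

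The first lemma is the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 3.1** *For every distribution $\nu$ on $D^n$ there is a set $U$ of at most $\sqrt n$ variables with the following property. If $\nu^*$ is $\nu$ conditioned on values of $U$ drawn from $\nu_U$, then $\mathbb E\,\mathrm{TC}(\nu^*_J)=O(n^{-1/2})$, uniformly in $\nu$.*

**Proof:** Take independent uniform indices $i_1,i_2,\dots$, and let $h_t$ be the average of $H(y_{i_{t+1}}\mid y_{i_1},\dots,y_{i_t})$. This sequence is nonincreasing and lies in $[0,\log q]$. Given the first $t$ variables, the average TC of the next $e$ is $\sum_{j=0}^{e-1}(h_t-h_{t+j})\le e(h_t-h_{t+e})$. These bounds sum to at most $e^2\log q$, so one of them with $t\le\sqrt n$ is $O(n^{-1/2})$. Conditioning the $e$ indices to be distinct costs a bounded factor. Finally, fix $i_1,\dots,i_t$ achieving at most the average. ∎

We fix such a $U$ for each $\nu$. Note that $\mathbb E\nu^*=\nu$ and $H(\nu)\le\mathbb EH(\nu^*)+\sqrt n\log q$.

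The next lemma bounds the entropy by the Bethe entropy. It is related to the entropy inequalities of Backhausz and Szegedy (2018) and to the work of Bapst and Coja-Oghlan (2016). What matters here is that the distribution may depend on the skeleton in any way, and that each variable keeps its own marginal.

**Lemma 3.2** *Let $\nu$ be a random distribution on $D^n$, taking finitely many values and arbitrarily coupled with $G$. Then, uniformly over all such $\nu$,*
$$\mathbb E\Big[H(\nu)+\sum_s\mathrm{TC}(\nu^*_{G_s})\Big]\le\mathbb E\sum_iH(\nu_i^*)+o(n).$$

**Proof:** Fix $k$. Given $G$ and $\nu^*$, let $Z$ consist of $k$ independent samples from $\nu^*$, and let $\hat\nu$ be their empirical distribution. We estimate $I(G;Z)$ in two ways.

The $k$ values of $y_i$ are described by $\hat\nu_i$, for which there are at most $(k+1)^q$ possibilities, and then by one of at most $\exp(kH(\hat\nu_i))$ sequences. By concavity, $\mathbb EH(\hat\nu_i)\le\mathbb EH(\nu_i^*)$. Since $H(Z\mid G)\ge k\,\mathbb EH(\nu^*)$, we get
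$$I(G;Z)\le k\,\mathbb E\Big[\sum_iH(\nu^*_i)-H(\nu^*)\Big]+nq\log(k+1).\tag{3}$$

The rows are independent, so $I(G;Z)\ge\sum_sI(G_s;Z)$. By (2),
$$I(G_s;Z)\ge k\,\mathbb E\,\mathrm{TC}(\hat\nu_{G_s})-\log\mathbb E\exp\big(k\,\mathrm{TC}(\hat\nu_J)\big).\tag{4}$$
The probability that $k$ samples from a product distribution $\pi$ on $D^e$ have empirical distribution $\rho$ is at most $\exp(-k\,\mathrm{KL}(\rho\|\pi))\le\exp(-k\,\mathrm{TC}(\rho))$. For such samples, the last expectation in (4) would be at most $(k+1)^{q^e}$. By Lemma 3.1 and Pinsker's inequality, $\nu_J^*$ is at expected distance $o(1)$ from a product distribution. As $k$ is fixed, that expectation is at most $(k+1)^{q^e}+o(1)$.

Finally, TC is uniformly continuous. Hence $\mathbb E\,\mathrm{TC}(\hat\nu_{G_s})\ge\mathbb E\,\mathrm{TC}(\nu^*_{G_s})-\delta_k$, where $\delta_k\to0$ depends only on $k,q,e$. Compare (3) with the sum of (4) over $s$, and divide by $kn$. Then let $n\to\infty$, and afterwards $k\to\infty$. ∎

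### 3.2 The Threshold

**Proposition 3.3** *Let $c<c_e$ and $\eta>0$. Whp every UE-system on $G$ has at most $q^{n-L+\eta n}$ solutions.*

**Proof:** Let $Q$ be the largest number of solutions, and let $\nu$ be uniform on the solutions of a system attaining it. Each variable of a row is determined by the others, so $\mathrm{TC}(\nu^*_{G_s})\ge H(\nu_i^*)$ for every $i\in G_s$. If $G$ is good, Hall's theorem matches the rows with distinct variables. Lemma 3.2 then gives $\mathbb E\log Q\le(n-L)\log q+o(n)$.

Homogeneous equations modulo $q$ show that $Q\ge q^{n-L}$ always holds. Apply Markov's inequality to $\log(Q/q^{n-L})$. ∎

**Theorem 3.4** *Let $e\ge3$, $q\ge2$ and $C=(\log q)/\gamma(e)$. For every Latin connective, if $m\le\mu n$ and $0<c<c_e-C\mu$, then whp the formula is true. In particular, there is a sharp threshold at $c_e$ whenever $m=o(n)$.*

**Proof:** Since $\log(c_e/c)\ge c_e-c$, we can choose $c'\in(c,c_e)$ and $\eta>0$ with $(\mu+\eta)\log q<\gamma\log(c'/c)$. Generate the formula in three steps: draw $L'=\lfloor c'n\rfloor$ left-hand sides, keep a uniform subset $T$ of size $L$, and draw the constants. We may assume that the skeleton with $L'$ rows is good and satisfies Proposition 3.3.

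Identify $D$ with $\mathbb Z_q$ and fix $X$. Let $P$ be the law of the vector of the $L'$ left-hand sides when $Y$ is uniform, and let $\hat P$ be its Fourier transform, with $\hat P(0)=1$. We have $\max P\le q^{-L'+\eta n}$, so Parseval's identity gives
$$\sum_\chi|\hat P(\chi)|^2=q^{L'}\sum_zP(z)^2\le q^{\eta n}.$$
If some existential variable occurs in exactly one row of the support of $\chi$, averaging over it shows that $\hat P(\chi)=0$. So every $\chi\ne0$ contributing to the sum has support larger than $\gamma n$.

Let $\xi_T$ be the sum of $|\hat P(\chi)|^2$ over nonzero $\chi$ supported in $T$. Then $\mathbb E\xi_T\le q^{\eta n}(L/L')^{\gamma n}$. The marginal $P_T$ satisfies $q^L\sum_zP_T(z)^2=1+\xi_T$. By Cauchy–Schwarz, its support has density at least $1/(1+\xi_T)\ge1-\xi_T$.

Thus this $X$ has no satisfying $Y$ with probability at most $\mathbb E\xi_T$. The union bound over all $X$ gives $q^{m+\eta n}(L/L')^{\gamma n}=o(1)$. The last assertion follows with Proposition 2.2. ∎

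## 4. The Case of Many Universal Variables

### 4.1 The Connective and Its Free Sets

Let $a\ge e$ and $K=GF(r)$ with $r\ge3$. Define a Latin connective on $K$ by
$$f^*(x;y)=\begin{cases}x_1y_1+\dots+x_ey_e&\text{if }x_1\cdots x_a\ne0,\\ y_1+\dots+y_e&\text{otherwise.}\end{cases}$$

For a general $q\ge3$, let $r$ be the largest prime power dividing $q$. Then $r\ge3$, and $r\to\infty$ with $q$. Take $D=K\times\mathbb Z_{q/r}$, and let $f^*$ act as above on the first components and as $y_1+\dots+y_e$ on the second. The formula is false whenever its first component is false. By Proposition 2.2, only falsity remains to be proved in this section, so we assume $D=K$ in the proofs.

**Example 4.1** *Take four clauses whose rows are the four triples of $\{1,2,3,4\}$, with no universal variable in common. The rows are independent in characteristic 2, so every quantified XOR-formula on this skeleton is true. Now use $f^*$ over $GF(4)=\{0,1,\omega,\omega^2\}$. We can choose $X$ so that the three occurrences of each $y_i$ get the coefficients $1,\omega,\omega^2$. The left-hand sides then add up to zero, and the formula is false if the constants do not.*

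A set $T$ of clauses is *free* if no two of them share a universal variable and every other clause has a universal variable that does not occur in $T$. Subsets of free sets are free. Freeness does not depend on the skeleton or on the constants.

A *certificate* for $T$ is an array $v\in(K\setminus\{0\})^{T\times[e]}$ such that the linear form $\sum_{s\in T}\sum_jv_{sj}y_{G_{sj}}$ lies in the span of the forms $\sum_jy_{G_{sj}}$, $s\notin T$.

**Lemma 4.2** *If a free set $T$ has a certificate and contains a clause with a nonzero constant, then the formula is false.*

**Proof:** Choose $u_s\in K$ for $s\notin T$ so that
$$\sum_{s\in T}\sum_jv_{sj}y_{G_{sj}}+\sum_{s\notin T}u_s\sum_jy_{G_{sj}}=0$$
identically. Since $K$ has at least two nonzero elements, we can choose $u_s\ne0$ for $s\in T$ with $\sum_{s=1}^Lu_s\varepsilon_s\ne0$.

In each clause $s\in T$, give the $j$th universal variable the value $v_{sj}/u_s$ if $j\le e$, and 1 otherwise. Set all remaining universal variables to 0. Adding the clauses with weights $u_s$ gives $0=\sum_su_s\varepsilon_s$, a contradiction. ∎

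### 4.2 The Case $m/n\to\infty$

**Theorem 4.3** *Let $q\ge3$ and $a\ge e\ge3$. If $m/n\to\infty$, the formulas with connective $f^*$ have a sharp threshold at $c_e^*$.*

**Proof:** Let $c>c_e^*$. A given clause shares a universal variable with another with probability at most $a^2L/m=o(1)$. So whp $L-o(n)$ clauses share none. They form a free set, and their rows are independent and uniform. By (F1), whp they contain a stopping set $T$ of size $\Omega(n)$.

For $d\ge2$, zero is a sum of $d$ nonzero elements of $K$, since $r\ge3$ allows us to choose the first $d-1$ with a nonzero sum. Doing this for the occurrences in $T$ of each variable gives a certificate whose linear form is zero. Whp some constant in $T$ is nonzero, and Lemma 4.2 applies. ∎

### 4.3 The Case $m\ge\mu n$

When $\mu$ is small, free sets are too small to contain a stopping set. We show that close to $c_e$ they still yield certificates.

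**Proposition 4.4** *There are $r_0,b_0>0$ depending only on $e$, and for each prime power $r\ge r_0$ there is $\kappa_1>0$, with the following property. Let $0<b\le b_0$ and $c=c_e-\kappa_1b$, and mark each row independently with probability $b$. Then whp some set of $\Omega(n)$ marked rows has a certificate over $GF(r)$.*

**Proof:** We keep $c$ in a fixed compact neighborhood of $c_e$ lying above $c_e^*$. In this proof, all rows and degrees refer to the core. Let $V$ be its set of variables, $M$ the sum of their degrees, $N_2$ the number of variables of degree 2, and $E$ its 0–1 matrix over $K$. Whp at most $2bn$ rows are marked.

The sign of $h'(\lambda)$ is that of $1-(e-1)\lambda/(\exp(\lambda)-1)$, which is strictly increasing. It is therefore positive at the larger root of $h(\lambda)=c$. By (F1), there is $\sigma=\sigma(e)<1$ such that whp
$$2(e-1)N_2\le\sigma M.\tag{5}$$
It also follows that $\lambda$ is a smooth function of $c$. By (F1) and (F3), the number of variables exceeds the number of rows by $O(c_e-c)n$. Proposition 3.3, applied to the homogeneous system over $K$, shows that the space of linear dependencies among the rows has dimension $o(n)$. Thus whp
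$$\dim\ker E\le B_1\kappa_1bn,\qquad B_1=B_1(e).\tag{6}$$

*Step 1: small sets.* The *volume* of $W\subseteq V$ is the sum of its degrees. Call $W$ *loose* if no unmarked row contains exactly one of its variables. We claim that there are $\alpha,B>0$, depending only on $e$, such that whp no loose set has volume in $(Bb^2n,\,2\alpha n]$. The computation is a version, with marked rows, of the one used to separate clusters of solutions (Mézard, Ricci-Tersenghi, & Zecchina, 2003; Achlioptas & Molloy, 2015).

By (F2), we may fill the $M$ positions uniformly. A given set of volume $w$ then occupies a uniform $w$-subset of the positions. For $0<x,y\le1$, the number of sets of volume $w$ is at most
$$x^{-w}\prod_{i\in V}(1+x^{\deg i})\le x^{-w}\exp(N_2x^2+nx^3).$$
The number of $w$-subsets of positions that meet no unmarked row exactly once is at most
$$y^{-w}\exp\Big(\frac Me\Big(\binom e2y^2+2^ey^3\Big)+2ebny\Big).$$
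Take $x^2=(e-1)w/(\sigma M)$ and $y^2=w/((e-1)M)$. By (5), each of the two quadratic terms is at most $w/2$. Also $(xy)^{-w}=(M/w)^w\sigma^{w/2}$, and
$$\binom Mw\ge\Big(\frac Mw\Big)^w\Big(1-\frac wM\Big)^w\frac{\exp(w)}{3\sqrt w}.$$
So the expected number of loose sets of volume $w$ is at most
$$3\sqrt w\,\Big[\sqrt\sigma\,\exp\Big(O\big(\sqrt{w/n}+b\sqrt{n/w}\big)\Big)\Big]^w.$$
For small $\alpha$ and large $B$, the bracket is bounded away from 1 throughout the stated range. This proves the claim.

Put $\beta=\alpha/e$, and choose $b_0\le1$ with $Bb_0\le\min(\beta,\gamma)/8$. A union of loose sets is loose. By the claim, the union of two loose sets of volume at most $Bb^2n$ again has volume at most $Bb^2n$. So there is a largest such set $W_0$, and every loose set not contained in $W_0$ meets more than $2\beta n$ rows.

Let $T$ be the set of marked rows disjoint from $W_0$. It omits at most $Bb^2n$ marked rows. As the core has more than $\gamma n$ rows, whp $|T|=\Omega(n)$.

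*Step 2: large vectors.* Put $\theta=r^{-1/2}$. Choose $r_0$, and then $\kappa_1$, so that
$$\theta\le\min\Big(\frac\beta8,\frac1{20e}\Big),\qquad\theta\log\frac{3r}\theta\le\frac\beta{32},\qquad B_1\kappa_1\log r\le\frac\beta{32}.$$
We claim that whp the following holds for all $z\in K^V$. If $Ez$ is supported on at most $\theta bn$ rows, all marked, and the support of $z$ meets more than $2\beta n$ rows, then it meets at least $\beta bn/2$ marked rows.

Condition on a core satisfying (6). A set $A$ of $j\le\theta bn$ rows is entirely marked with probability $b^j$, and at most $r^{j+\dim\ker E}$ vectors $z$ have $Ez$ supported in $A$. Each relevant $z$ meets at least $\beta n$ rows outside $A$, whose marks are independent of those of $A$. By Chernoff's bound, the claim fails with probability at most
$$r^{\dim\ker E}\exp\Big(-\frac{\beta bn}8\Big)\sum_{j\le\theta bn}\frac{(rbn)^j}{j!}\le r^{\dim\ker E}\exp\Big(-\frac{\beta bn}8\Big)\Big(\frac{3r}\theta\Big)^{\theta bn}\le\exp\Big(-\frac{\beta bn}{16}\Big).$$

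*Step 3: limited independence.* Let $\mathcal V$ be the space of all $v\in K^{T\times[e]}$, with zero entries allowed, whose linear form lies in the span of the rows outside $T$. Its orthogonal complement is
$$\mathcal V^\perp=\big\{(z_{G_{sj}})_{s\in T,\,j\in[e]}\ :\ z\in K^V,\ Ez\text{ is supported in }T\big\}.$$
We view these vectors as made of blocks of length $e$ indexed by $T$. Let $k=\lfloor\theta bn\rfloor$, and suppose that some $z$ gives a vector of $\mathcal V^\perp$ with between 1 and $k$ nonzero blocks.

Then $Ez$ is supported on the rows of these blocks. The support of $z$ is loose and meets a row of $T$, so it is not contained in $W_0$. By Steps 1 and 2, it meets at least $\beta bn/2$ marked rows. But it meets at most $k+Bb^2n\le\beta bn/4$ of them, a contradiction.

Therefore $\mathcal V$ projects onto any $k$ blocks. For uniform $v\in\mathcal V$, the blocks are uniform on $K^e$ and $k$-wise independent.

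*Step 4: the certificate.* A block contains a zero with probability $p\le e\theta^2$. Let $\pi$ be the probability that no block does. By the Bonferroni inequalities, both $\pi$ and $(1-p)^{|T|}$ lie between the inclusion–exclusion sums of orders $k-1$ and $k$. Hence
$$\pi\ge(1-p)^{|T|}-\binom{|T|}kp^k\ge\exp(-4e\theta^2bn)-\Big(\frac{6e\theta^2bn}k\Big)^k.$$
Since $\theta\le1/(20e)$, for large $n$ the first term exceeds $\exp(-k)$ and the second is at most $3^{-k}$. So $\pi>0$, and $T$ has a certificate. ∎

**Theorem 4.5** *For every $e\ge3$ there is $q_0$ such that, for all $q\ge q_0$ and $a\ge e$, there is $\kappa_0>0$ with the following property. If $0<\mu\le1$, $m\ge\mu n$ and*
$$c>c_e-\kappa_0\,\mu^{a/(a-1)},$$
*then whp the formula with connective $f^*$ is false.*

**Proof:** Choose $q_0$ so that $r\ge r_0$. Let $b=\kappa_2\mu^{a/(a-1)}$ with $\kappa_2=\kappa_2(e,a)\le b_0$ small, and put $\kappa_0=\kappa_1\kappa_2$. Adding clauses preserves falsity, so it suffices to treat $c=c_e-\kappa_1b$.

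We first find a free set. Scan the first $\lfloor8bn\rfloor$ clauses, and keep those that share no universal variable with an earlier clause. Given the past, a clause is rejected with probability at most $8a^2b/\mu\le1/8$. So whp at most $2bn$ are rejected.

Let $A$ be the set of universal variables of the kept clauses. Call any other clause *covered* if all its universal variables lie in $A$. An unscanned clause is covered with probability at most
$$(8ab/\mu)^a=(8a)^a\kappa_2^{a-1}b\le b.$$
Counting the rejected clauses as well, whp at most $4bn$ clauses are covered. For each of them, drop one kept clause with which it shares a universal variable. The remaining kept clauses form a free set of size at least $2bn-1$.

Draw an independent binomial number with parameters $L$ and $b$. Mark that many clauses, starting with those of the free set. Whp all marked clauses lie in the free set. The rows are exchangeable and independent of the universal variables, so up to their order the marked skeleton has the law in Proposition 4.4. That proposition gives a free set of size $\Omega(n)$ with a certificate. Whp it contains a nonzero constant, and Lemma 4.2 applies. ∎

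## 5. The Number of Violated Clauses

Below $c_e$, the false formulas of Section 4 are only barely false. Both theorems of this section concern the skeleton alone, so they apply for every $m$.

### 5.1 Arbitrary Latin Connectives

**Theorem 5.1** *Let $e\ge3$, $q\ge2$, $c<c_e$ and $\delta>0$. Whp every UE-system on $G$ has an assignment violating at most $\delta n$ constraints. Thus, for every Latin connective and every $m$, the deficit is $o(n)$ in probability below $c_e$ and whp $\Omega(n)$ above $c_e$.*

**Proof:** Given $G$, choose relations $R=(R_1,\dots,R_L)$ that maximize the least number $Q$ of violated constraints. Then permute the constraints uniformly at random. The pairs $(G_s,R_s)$ are now exchangeable, the rows are still independent and uniform, and $H(R)=O(n)$. It suffices to show that $\mathbb EQ=o(n)$.

Fix $\beta\in(0,1)$ and $\eta\in(0,c)$, and put $\psi_s=\beta+(1-\beta)q\mathbf 1_{R_s}$. This function takes values in $[\beta,q]$, and its average over any one coordinate is 1. Let $\nu_t$ be the distribution on $D^n$ proportional to $\prod_{s\le t}\psi_s(y_{G_s})$, and define
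$$F_t=-\log\Big(q^{-n}\sum_y\prod_{s\le t}\psi_s(y_{G_s})\Big).$$
For a given $t$, write $\nu^*=\nu_t^*$ and $\Delta_i=\log q-H(\nu_i^*)$. We write $\rho(\psi)$ for the mean of $\psi$ under $\rho$.

*Step 1: $F_t$ controls the marginals.* For any distribution $\rho$ on $D^e$ and any $j$, the function $\pi(z)=\psi_s(z)q^{-1}\prod_{l\ne j}\rho_l(z_l)$ is a probability distribution. The inequality $\mathrm{KL}(\rho\|\pi)\ge0$ reads
$$\rho(\log\psi_s)-\mathrm{TC}(\rho)\le\log q-H(\rho_j).$$
We also have $n\log q-F_t=H(\nu_t)+\sum_{s\le t}\nu_t(\log\psi_s)$. Apply Lemma 3.2, discard its nonnegative terms with $s>t$, and use the last inequality with $\rho=\nu^*_{G_s}$. This gives
$$-\mathbb EF_t\le\mathbb E\Big[-\sum_i\Delta_i+\sum_{s\le t}\min_{i\in G_s}\Delta_i\Big]+o(n).$$
By (1), uniformly in $t$,
$$\mathbb E\sum_i\Delta_i\le(1+1/\kappa)\,\mathbb EF_t+o(n).\tag{7}$$

*Step 2: the variables of the next row are nearly independent.* Let $\phi(J,\nu^*)=\|\nu^*_J-\otimes_{i\in J}\nu^*_i\|_1$ and $b_t=\mathbb E\phi(G_{t+1},\nu^*)$. The distribution $\nu^*$ is generated from $R,G_1,\dots,G_t$ and independent randomness. For any fixed $h>0$, inequality (2) and Lemma 3.1 therefore give
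$$hb_t\le I(G_{t+1};R\mid G_1,\dots,G_t)+o(1).$$
These mutual informations sum to at most $H(R)=O(n)$. Since $h$ is arbitrary, $\sum_tb_t=o(n)$.

*Step 3: the increments.* We have $F_{t+1}-F_t=-\log\nu_t(\psi_{t+1})\le|1-\nu_t(\psi_{t+1})|/\beta$. Let $u$ be the uniform distribution on $D$. Since $\psi_{t+1}-1$ sums to zero in each coordinate, every product distribution satisfies
$$\big|(\otimes_j\rho_j)(\psi_{t+1})-1\big|\le q\,\|\rho_1-u\|_1\|\rho_2-u\|_1\le q\sum_j\big(\log q-H(\rho_j)\big).$$
It follows that
$$\mathbb E(F_{t+1}-F_t)\le\frac q\beta\Big(b_t+\mathbb E\sum_{i\in G_{t+1}}\Delta_i\Big).$$

Let $t<t_0=L-\lceil\eta n\rceil$, and let $d_i$ be the degree of variable $i$ in $G$. The rows after the $t$th are exchangeable given $\nu^*$. So for every $d\ge1$,
$$\mathbb E\sum_{i\in G_{t+1}}\Delta_i\le\frac1{\eta n}\mathbb E\sum_id_i\Delta_i\le\frac d{\eta n}\mathbb E\sum_i\Delta_i+\frac{\tau_d\log q}\eta,$$
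where $\tau_d=\sup_n\mathbb E[d_1\mathbf 1_{d_1>d}]$. Together with (7), this gives a constant $A$, independent of $d$, such that
$$\mathbb EF_{t+1}\le(1+Ad/n)\,\mathbb EF_t+A\big(b_t+\tau_d+o(1)\big).$$
As $F_0=0$, we obtain $\mathbb EF_{t_0}\le A\exp(Ad)(\tau_dn+o(n))$. The degree $d_1$ is binomial with bounded mean, so $\tau_d$ decays faster than any exponential. Letting $d\to\infty$ gives $\mathbb EF_{t_0}\le o(n)$.

*Step 4: conclusion.* Every assignment violates at least $Q-\lceil\eta n\rceil$ of the first $t_0$ constraints. Hence $F_{t_0}\ge(Q-\lceil\eta n\rceil)\log(1/\beta)-n\log q$, and
$$\limsup_n\frac{\mathbb EQ}n\le\eta+\frac{\log q}{\log(1/\beta)}.$$
Let $\eta$ and $\beta$ tend to 0. The assertion above $c_e$ is Proposition 2.2. ∎

### 5.2 Linear Clauses

A matrix has *support* $G$ if the nonzero entries of its row $s$ are exactly those in the columns $G_s$.

**Theorem 5.2** *For $e\ge3$ and $c<c_e$ there is $k=k(e,c)$ such that whp the following holds. For every finite field $K=GF(q)$, every $L\times n$ matrix over $K$ with support $G$ has rank greater than $L-q^k$.*

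**Proof:** Let $G$ be good. Suppose that a matrix $A$ with support $G$ has a left kernel $\mathcal K$ of dimension $g\ge q^k$. In particular, $q^k\le n$. We show that $G$ has a short description.

*A labelling of large entropy.* Each row defines a coordinate functional on $\mathcal K$. Call two rows equivalent if their functionals span the same space. Fewer than $g$ classes have more than $L/g$ rows, so some nonzero element of $\mathcal K$ vanishes on all these classes. Its support $S$ is a stopping set, so $|S|>\gamma n$.

Draw $k$ independent uniform elements of $\mathcal K$, and let $u_s\in K^k$ list their coordinates at row $s$. Let $p_s$ be the fraction of rows $s'$ with $Ku_{s'}=Ku_s$. Put $\ell_s=-\log p_s$ and $\Lambda=\sum_s\ell_s$.

If $s\in S$ and $s'$ is not equivalent to $s$, then $u_s$ is uniform given $u_{s'}$. So $\mathbb Ep_s\le1/g+q^{1-k}\le q^{2-k}$ for $s\in S$. By Jensen's inequality, some outcome satisfies
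$$\Lambda\ge\gamma(k-2)\,n\log q.\tag{8}$$
Fix this outcome. Give position $(s,j)$ the *value* $A_{s,G_{sj}}u_s$. The values of the occurrences of each variable sum to zero. For each variable that occurs, choose as its *leader* an occurrence with largest $\ell_s$. By (1), the sum of $\ell_s$ over the leaders is at least $(1+\kappa)\Lambda$.

*The description.* We specify, in order:

1. the number of rows having each span $Ku_s$, in at most $4^n$ ways, which determines $\Lambda$;
2. the span of each row, in at most $\exp(\Lambda)$ ways;
3. the values of all positions, the set of leaders and the set of variables that occur, in at most $(2q)^{en}2^n$ ways;
4. the variables in the other positions, in at most $n^{eL-N}$ ways, where $N$ is the number of leaders;
5. the variables in the leader positions.

After step 4, each variable that occurs requires a known value from its leader. The number of variables requiring a given value equals the number of leaders with that value. So a leader in row $s$ has at most $eLp_s$ possible variables, and step 5 has at most $(en)^N\exp(-(1+\kappa)\Lambda)$ outcomes.

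Each skeleton has probability $O(n^{-eL})$. By (8), the probability that $G$ is good and admits such a matrix over $GF(q)$ is
$$O\big((Bq^e)^n\,q^{-\kappa\gamma(k-2)n}\big),\qquad B=B(e).$$
For a large $k$ independent of $q$, this is $O(q^{-n})$. The sum over $q\ge2$ tends to 0. ∎

**Remark:** Deleting fewer than $q^k$ equations leaves independent ones, which can always be solved. So for a prime power $q\ge3$, $m/n\to\infty$ and $c_e^*<c<c_e$, whp the deficit of the formula with connective $f^*$ lies between 1 and $q^k$. The lower bound 1 shows that Theorem 5.2 cannot be improved to full rank.

## 6. Conclusion

The threshold theorem for quantified XOR-formulas with $e\ge3$ extends to every Latin connective when $m=o(n)$. The absence of any condition on $m$, however, is special to the Boolean domain. On every larger domain the threshold can fall to $c_e^*$, the lowest value that Proposition 2.2 allows. On large domains, any linear number of universal variables can already make the formulas false before $c_e$. What stays at $c_e$ in all cases is the transition from a sublinear to a linear deficit.

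We have not proved Theorem 4.5 for $3\le q<q_0$, and we have not located the transition exactly when $m/n$ is constant. We also do not know whether the deficit below $c_e$ is bounded for nonlinear connectives.

## References

Achlioptas, D., & Molloy, M. (2015). The solution space geometry of random linear equations. *Random Structures and Algorithms*, *46*, 197–231.

Ayre, P., Coja-Oghlan, A., Gao, P., & Müller, N. (2020). The satisfiability threshold for random linear equations. *Combinatorica*, *40*. arXiv:1710.07497.

Backhausz, Á., & Szegedy, B. (2018). On large-girth regular graphs and random processes on trees. *Random Structures and Algorithms*, *53*.

Bapst, V., & Coja-Oghlan, A. (2016). Harnessing the Bethe free energy. *Random Structures and Algorithms*, *49*, 694–741.

Cain, J., & Wormald, N. (2006). Encores on cores. *Electronic Journal of Combinatorics*, *13*.

Chen, H., & Interian, Y. (2005). A model for generating random quantified Boolean formulas. In *Proceedings of IJCAI 2005*, pp. 66–71.

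Coja-Oghlan, A., Ergür, A., Gao, P., Hetterich, S., & Rolvien, M. (2020). The rank of sparse random matrices. In *Proceedings of SODA 2020*. arXiv:1906.05757.

Connamacher, H., & Molloy, M. (2012). The satisfiability threshold for a seemingly intractable random constraint satisfaction problem. *SIAM Journal on Discrete Mathematics*, *26*. arXiv:1202.0042.

Creignou, N., Daudé, H., & Egly, U. (2007). Phase transition for random quantified XOR-formulas. *Journal of Artificial Intelligence Research*, *29*. arXiv:1110.2739.

Creignou, N., Daudé, H., Egly, U., & Rossignol, R. (2009). The threshold for random (1,2)-QSAT. arXiv:0907.0937.

Dietzfelbinger, M., Goerdt, A., Mitzenmacher, M., Montanari, A., Pagh, R., & Rink, M. (2010). Tight thresholds for cuckoo hashing via XORSAT. In *Proceedings of ICALP 2010*.

Dubois, O., & Mandler, J. (2002). The 3-XORSAT threshold. In *Proceedings of FOCS 2002*, pp. 769–778.

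Gao, P., & Morrison, T. (2025). The satisfiability threshold and solution space of random uniquely extendable constraint satisfaction problems. arXiv:2512.13819.

Mézard, M., Ricci-Tersenghi, F., & Zecchina, R. (2003). Two solutions to diluted $p$-spin models and XORSAT problems. *Journal of Statistical Physics*, *111*.

Molloy, M. (2005). Cores in random hypergraphs and Boolean formulas. *Random Structures and Algorithms*, *27*, 124–135.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, *19*.

Pittel, B., & Sorkin, G. (2016). The satisfiability threshold for $k$-XORSAT. *Combinatorics, Probability and Computing*, *25*. arXiv:1212.1905.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA 2012*.
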